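\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{On the Failure of Regularity in a Class of Boundary Control Problems.}
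\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} The boundary control system of visco-elasticity
studied by Picard, Trostorff and Waurick is well-posed on very rough domains.
We show that it need not be regular in the sense of Weiss, that is, it need
not have a feedthrough operator, even for constant coefficients and without
memory. For homogeneous isotropic materials on bounded Sobolev extension
domains of finite perimeter we find the exact criterion: the system is regular
if and only if its boundary measure has tangent planes in measure. This
condition is strictly weaker than rectifiability. In every dimension $n\geq2$
we construct systems which are not even weakly regular, both on a domain of
finite surface area with the classical control space, and on domains bounded
by a graph with any prescribed modulus of continuity weaker than the Lipschitz
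one.
\end{abstract}

{\footnotesize
\noindent\textbf{Keywords and phrases:} linear control systems, regularity,
feedthrough operator, visco-elasticity, tangent measures

\noindent\textbf{Mathematics subject classification 2020:} 93C20, 93C25,
74D05, 28A75\par}

\tableofcontents

\section{Introduction}

In a finite-dimensional linear control system
\[
\dot{x}(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
the matrix $D$ describes the instantaneous effect of the control on the
observation. It can be recovered from the transfer function
$\G(s)=C(s-A)^{-1}B+D$ by
\begin{equation}
Du=\lim_{s\to+\infty}\G(s)u.\label{eq:D}
\end{equation}
For unbounded $B$ and $C$, well-posedness only gives a transfer function which
is bounded on a right half-plane. Following Weiss \cite{Weiss}, the system is
called \emph{regular} if the limit \eqref{eq:D} exists for every $u$, and
\emph{weakly regular} if it exists weakly \cite{SW}. These properties allow
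the observation equation to be written in the form above, with a suitable
extension of $C$.

Non-regular systems can be produced by realizing a bounded analytic function
without a limit at $+\infty$. For partial differential equations, however,
regularity has been verified in case after case. This includes the wave
equation \cite{GZ05,GZ07} and linear elasticity \cite{CG} with Dirichlet
control on smooth domains. For the hyperbolic port-Hamiltonian systems on an
interval considered in \cite{ZLMV}, well-posedness even implies regularity;
see \cite{EJZ} for recent work in one space dimension.

Picard, Trostorff and Waurick \cite{PTW} proved the well-posedness of a
higher-dimensional counterpart of such systems without assuming a smooth
boundary. Their boundary control problem for visco-elasticity requires only
Korn's inequality, a Poincar\'e-type estimate and a bounded vector field $N$
with bounded divergence which replaces the outer normal. We ask how far their
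conclusion can be improved from well-posedness to regularity, for homogeneous
materials.

The answer depends on the fine geometry of the boundary. The field $N$ induces
a measure $\mu$ on $\partial\Omega$. For an isotropic material on a bounded
extension domain of finite perimeter, we prove that the system is regular if
and only if the blow-ups of $\mu$ about $x$ converge to a multiple of the area
measure of a hyperplane, \emph{in $\mu$-measure} with respect to $x$ (Theorem
\ref{thm:criterion}). The same theorem gives a criterion for anisotropic
materials and a formula for $D$. Convergence in measure cannot be replaced by
convergence almost everywhere: there are regular systems controlled on a
purely unrectifiable set. On the other hand, weak regularity can fail on a
domain with Ahlfors regular boundary and control space
$L_2(\partial\Omega)^n$ (Theorem \ref{thm:cantor}). It can also fail for a
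smooth field $N$ on the region below a graph whose modulus of continuity is
arbitrarily close to the Lipschitz one (Theorem \ref{thm:graph}). We know of
no earlier non-regular boundary control system governed by a partial
differential equation with constant coefficients.

Section \ref{sec:prelim} describes the control system and reduces the question
to a family of elliptic problems.

Section \ref{sec:measures} contains the geometric part of the argument. We
show that a measure whose elastic potentials converge in measure is flat at
most points on every small scale. The model for this is the theorem of Preiss
\cite{Preiss}, which concerns densities that exist almost everywhere and does
not apply here. The use of a Gaussian kernel to place a support in an analytic
set is due to Kirchheim and Preiss \cite{KiP}. Algebraic equations were
derived from expansions at infinity in \cite{Preiss,KoP}. The Palm property of
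distributions of tangent measures goes back to M\"orters and Preiss \cite{MP}.

In Section \ref{sec:regular} we compare the transfer function with these
potentials and prove the criterion. The examples are constructed in Section
\ref{sec:examples}.

\section{Preliminaries\label{sec:prelim}}

In this section we describe the system of \cite[Section 5]{PTW} and compute
its transfer function. Let $n\geq2$ and let $\Omega\subseteq\R^n$ be a bounded
domain. We write $\Grad$ for the symmetric gradient with its maximal domain in
$L_2(\Omega)^n$, $|S|$ for Lebesgue measure and $\Hm$ for Hausdorff measure.

\begin{defn}
Let $N\in L_\infty(\Omega;\R^n)$ with $\dive N\in L_\infty(\Omega)$, and set
\[
q(v,\phi)\coloneqq\int_\Omega\dive\bigl((\overline{v}\cdot\phi)N\bigr)\dd x
\qquad(v,\phi\in H^1(\Omega)^n).
\]
This form vanishes if one argument lies in $H^1_0(\Omega)^n$. We say that
$(\Omega,N)$ \emph{satisfies} (H) if
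\begin{enumerate}[(a)]
\item $D(\Grad)=H^1(\Omega)^n$ and $\Grad$ has closed range,
\item $q(v,v)>0$ for all $v\in H^1(\Omega)^n\setminus H^1_0(\Omega)^n$.
\end{enumerate}
The \emph{control space} $U$ is then the completion of
$H^1(\Omega)^n/H_0^1(\Omega)^n$ with respect to $q$, and
$j\colon H^1(\Omega)^n\to U$ is the canonical map.
\end{defn}

These are the hypotheses and the control space of \cite{PTW}, where the
quotient appears as the boundary data space $\mathrm{BD}(\mathrm{grad})$.

Throughout, the material is homogeneous. Its density is $1$, and its
elasticity tensor $M$ is a constant, selfadjoint, positive definite map on the
real symmetric matrices, which we extend by $0$ to the skew ones. The memory
kernel $g\colon\R_{\geq0}\to\mathbb{C}$ is absolutely continuous with
$g'\in L_1$. The \emph{acoustic tensor} $\A(\xi)$ is the symmetric matrix
given by
\[
b\cdot\A(\xi)a=M(a\otimes\xi):(b\otimes\xi)\qquad(a,b,\xi\in\R^n).
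\]
It satisfies $\A(\xi)\geq c|\xi|^2$ for some $c>0$. If $M$ is isotropic and
$|e|=1$, then
\begin{equation}
\A(e)=c_P^2\,e\otimes e+c_S^2\,(1-e\otimes e),\qquad c_P>c_S>0.\label{eq:iso}
\end{equation}

The velocity $v$, the stress $T$, the boundary traction $w$, the control $u$
and the observation $y$ are linked by
\begin{equation}
\begin{gathered}
\langle\partial_0v|\phi\rangle+\langle T|\Grad\phi\rangle=\langle w|j\phi\rangle_U
\quad(\phi\in H^1(\Omega)^n),\qquad\partial_0T=(M-g*)\Grad v,\\
w=-\sqrt2\,u-jv,\qquad y=-u-\sqrt2\,w.
\end{gathered}\label{eq:system}
\end{equation}
Here $\partial_0$ is the time derivative, and the signs are those which make
the spatial operator skew-selfadjoint.

For $s\geq1$ and measurable $S\subseteq\R^n$ we put
\[
a_{s,S}(v,\phi)\coloneqq\int_S s\,\overline v\cdot\phi
+s^{-1}M\nabla\overline v:\nabla\phi\dd x,\qquad
|v|_{s,S}^2\coloneqq\int_S s|v|^2+s^{-1}|\nabla v|^2\dd x,
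\]
and we omit $S$ if $S=\Omega$. The product rule and Korn's inequality give
\begin{equation}
|jv|_U\leq C|v|_s,\qquad C^{-1}|v|_s^2\leq a_s(v,v)\leq C|v|_s^2,\label{eq:basic}
\end{equation}
with $C$ independent of $s$. For $w\in U$ let $v_s\in H^1(\Omega)^n$ solve
\begin{equation}
a_s(v_s,\phi)=\langle w|j\phi\rangle_U\qquad(\phi\in H^1(\Omega)^n),\label{eq:vs}
\end{equation}
and define $Z(s)w\coloneqq jv_s$. By \eqref{eq:basic}, $Z(s)$ is selfadjoint
and $0\leq Z(s)\leq C$.

\begin{lem}\label{lem:transfer}
Assume \emph{(H)}. The transfer function of \eqref{eq:system} satisfies
\[
\G(s)=(1-Z(s))(1+Z(s))^{-1}+O(s^{-1})\qquad(s\to+\infty)
\]
in operator norm, without error term if $g=0$. Along any sequence
$s_k\to+\infty$, the operators $\G(s_k)$ converge strongly if and only if the
$Z(s_k)$ converge strongly to some $Z$, and then their limit is
$(1-Z)(1+Z)^{-1}$.
\end{lem}

\begin{proof}
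For $g=0$ the Laplace transform of \eqref{eq:system} gives $jv=Z(s)w$. Hence
$(1+Z(s))w=-\sqrt2\,u$ and $y=-u+2(1+Z(s))^{-1}u$. In general $M$ is replaced
by $M-\int_0^\infty e^{-st}g(t)\dd t=M+O(s^{-1})$. This changes $a_s(v,\phi)$
by at most $Cs^{-1}|v|_s|\phi|_s$, and thus changes $Z(s)$ by $O(s^{-1})$.
Finally, $t\mapsto(1-t)/(1+t)$ is a homeomorphism from $[0,C]$ onto its image,
and continuous functions preserve strong convergence of uniformly bounded
selfadjoint operators.
\end{proof}

\begin{rem}
\begin{enumerate}[(a)]
\item In \cite{PTW} the fields $v$ and $\phi$ are taken $L_2$-orthogonal to
the rigid motions. This subtracts
$s^{-1}\sum_i\langle jr_i|\cdot\rangle_U\,jr_i$ from $Z(s)$, where $(r_i)$ is
an orthonormal basis of the rigid motions. Hence all our results apply to that
version as well. For $g=0$ it is a conservative well-posed system of the type
studied in \cite{WT}.
\item By Lemma \ref{lem:transfer}, neither regularity nor weak regularity
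depends on $g$. In the proofs we therefore take $g=0$ and work with
real-valued functions.
\end{enumerate}
\end{rem}

\section{Measures with Convergent Potentials\label{sec:measures}}

This section concerns measures only. We show that convergence of their
potentials forces flatness on small scales. Fix $\Lambda>0$.

\begin{defn}
Let $\MM$ be the set of Radon measures $\nu$ on $\R^n$ with
$\nu(B(y,r))\leq\Lambda r^{n-1}$ for all open balls. It is compact in the
vague topology, for which we fix a metric $d$. For $\nu\in\MM$ we define
$\nu_{y,r}\in\MM$ by
\[
\nu_{y,r}(S)\coloneqq r^{1-n}\nu(y+rS).
\]
A measure $\sigma=\theta\Hm|_{e^\perp}$ with $\theta\geq0$ and $|e|=1$ is
called \emph{flat}, and we set
\[
z(\sigma)\coloneqq\tfrac{\theta}{2}\A(e)^{-1/2}.
\]
The flat measures in $\MM$ form a compact set $\FF$, which contains $0$. A
compactly supported $\mu\in\MM$ \emph{has tangent planes in measure} if there
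is a measurable map $x\mapsto\sigma_x\in\FF$ such that
$d(\mu_{x,r},\sigma_x)\to0$ in $\mu$-measure as $r\to0$.
\end{defn}

Every $\nu\in\MM$ satisfies $\nu\leq C\Hm$. We use the following standard fact
(cf.\ \cite[Theorems 2.56 and 2.83]{AFP}).
\begin{itemize}
\item[(T)] If $\nu\in\MM$ and $S$ is a $C^1$ hypersurface, then
$\nu|_S=\theta\Hm|_S$ with $\theta$ bounded, and
$\nu_{y,r}\to\theta(y)\Hm|_{T_yS}$ as $r\to0$ for $\Hm$-almost every $y\in S$.
\end{itemize}

\begin{defn}
Let $H(y)\coloneqq(2\pi)^{-n}\int e^{\mathrm{i}y\cdot\xi}e^{-\A(\xi)}\dd\xi$.
For $\nu\in\MM$ and $r,s>0$ we define the matrix-valued functions
\[
W_r\nu(y)\coloneqq r^{1-n}\int H\Bigl(\frac{y-y'}{r}\Bigr)\dd\nu(y'),\qquad
R_s\nu\coloneqq2\int_0^\infty e^{-\tau^2}\,W_{\tau/s}\nu\dd\tau.
\]
We call $R_s\nu$ the \emph{potential} of $\nu$. The same formulas are used for
vector measures.
\end{defn}

With $\A_0\coloneqq\A(-\mathrm{i}\nabla)$ we have $W_r\nu=re^{-r^2\A_0}\nu$
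and $R_s\nu=s(s^2+\A_0)^{-1}\nu$. The function $H$ is entire, and
$H(\cdot+\mathrm{i}b)$ is bounded in the Schwartz space for bounded
$b\in\R^n$. For any rapidly decreasing function $k$, summation over dyadic
annuli gives
\begin{equation}
r^{1-n}\int_{|y-y'|\geq Lr}\Bigl|k\Bigl(\frac{y-y'}{r}\Bigr)\Bigr|\dd\nu(y')
\leq\frac{C_k}{1+L}\qquad(L\geq0,\ \nu\in\MM).\label{eq:tail}
\end{equation}
Consequently, $W_r\nu$ is real analytic, and $W_r\nu(y)$ and $R_s\nu(y)$ are
bounded and jointly continuous in all their arguments. Each derivative of
$W_1\nu(y)$ is also bounded and continuous in $(\nu,y)$. Moreover,
\begin{equation}
W_t\nu_{x,r}(y)=W_{rt}\nu(x+ry),\qquad R_s\nu_{x,r}(y)=R_{s/r}\nu(x+ry).
\label{eq:scaling}
\end{equation}
Since $\int_{e^\perp}H\dd\Hm=(2\pi)^{-1}\int_\R e^{-\tau^2\A(e)}\dd\tau
=(4\pi\A(e))^{-1/2}$, we have
\begin{equation}
\sqrt\pi\,W_r\sigma(0)=R_s\sigma(0)=z(\sigma)\qquad(\sigma\in\FF).\label{eq:flat}
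\end{equation}

\begin{defn}
A non-zero $\nu\in\MM$ is \emph{balanced with constant $c$} if
$\trace W_r\nu(y)=c$ for all $y\in\supp\nu$ and all $r>0$.
\end{defn}

The kernel $\trace H$ is not assumed to be positive or radial.

\begin{lem}\label{lem:balanced}
Let $\nu$ be balanced with constant $c$ and let $0\in\supp\nu$.
\begin{enumerate}[(a)]
\item We have $c>0$ and $\nu(B(0,r))\geq c_0c^nr^{n-1}$ for all $r>0$, where
$c_0>0$ depends only on $n$, $M$ and $\Lambda$.
\item Some non-zero real polynomial vanishes on $\supp\nu$. Such a polynomial
of least degree is unique up to a constant factor.
\item Let $P$ be this polynomial and $Q\coloneqq\sum_\alpha|\partial^\alpha P|^2$.
If for some $L$
\begin{equation}
\limsup_{R\to\infty}R^{1-n}\nu\bigl(B(0,R)\cap\{Q\leq L\}\bigr)>0,
\label{eq:recurrent}
\end{equation}
then $\nu$ is flat.
\end{enumerate}
\end{lem}

\begin{proof}
We first note that $\trace W_1\nu'$ is non-constant for every non-zero
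$\nu'\in\MM$. Indeed, the Fourier transform of $\trace H$ has no zeros. So
otherwise $\nu'$ would be a multiple of Lebesgue measure, which the growth
bound excludes.

(a) The support of $\nu$ lies in the zero set of the analytic function
$\Phi\coloneqq\trace W_1\nu-c\not\equiv0$. This set is covered by the
countably many smooth hypersurfaces
$\{\partial^\alpha\Phi=0,\ \nabla\partial^\alpha\Phi\neq0\}$. By (T) there is
$y\in\supp\nu$ such that $\nu_{y,r}$ tends to a non-zero flat measure. Now
\eqref{eq:scaling} and \eqref{eq:flat} give $c>0$. By \eqref{eq:tail},
\[
c\leq Cr^{1-n}\nu(B(0,Lr))+C/L,
\]
and the choice $L=2C/c$ yields the lower bound.

(b) Along some sequence $r\to\infty$ the measures $\nu_{0,r}$ converge to a
measure $\nu'$, which is non-zero by (a). The functions
$\Phi_r\coloneqq\trace W_1\nu_{0,r}-c$ converge with all derivatives to the
analytic function $\trace W_1\nu'-c\not\equiv0$. The latter has a non-zero
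derivative at $0$, say of order $m$. Let
\[
P_r(y)\coloneqq\sum_{|\alpha|\leq m}\frac{\partial^\alpha\Phi_r(0)}{\alpha!}
\Bigl(\frac yr\Bigr)^{\alpha}.
\]
For large $r$ in the sequence, the largest modulus $\|P_r\|$ of a coefficient
is at least $c_1r^{-m}$, with $c_1>0$. For $y\in\supp\nu$ we have
$\Phi_r(y/r)=0$, so $|P_r(y)|\leq C|y|^{m+1}r^{-m-1}$ by Taylor's formula.
Thus every accumulation point of $P_r/\|P_r\|$ is a non-zero polynomial
vanishing on $\supp\nu$.

Let $P_1,P_2$ be two such polynomials of least degree, with greatest common
divisor $P_0$. The common zeros of the coprime polynomials $P_1/P_0$ and
$P_2/P_0$ form an algebraic set of dimension at most $n-2$, which is
$\nu$-null. Hence $P_0$ vanishes $\nu$-almost everywhere, and so on
$\supp\nu$. By minimality, $P_1$ and $P_2$ are constant multiples of $P_0$.

(c) Some derivative of $P$ is a non-constant affine function. Therefore
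$\{Q\leq L\}$ lies in a slab. A rotation of coordinates changes $Q$ only by a
bounded factor, so we may take the slab to be $\{|y_n|\leq C\}$. Write
$y=(y',y_n)$. The part of the slab over a unit lattice cube of $\R^{n-1}$ has
bounded $\nu$-measure. By \eqref{eq:recurrent}, the cubes over which there is
a point of $\{Q\leq L\}$ thus have positive upper density in $\R^{n-1}$. On
these cubes $Q(\cdot,0)$ is uniformly bounded, by Taylor's formula for the
derivatives of $P$.

The set where a non-constant polynomial is bounded by a given number has
density zero, as one sees by rescaling to its leading homogeneous part. So
$Q(\cdot,0)$ is constant. Then all the polynomials $\partial^\alpha P(\cdot,0)$
are bounded, hence constant, and $P$ depends on $y_n$ only.

Thus $\nu$ is carried by finitely many parallel hyperplanes
$\Pi_1,\ldots,\Pi_l$ of positive measure. For each $r$ the analytic function
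$\trace W_r\nu-c$ vanishes on a subset of $\Pi_i$ of positive area, hence on
all of $\Pi_i$. Letting $r\to0$ and using (T), we find
$\nu|_{\Pi_i}=\theta\Hm|_{\Pi_i}$, where the constant $\theta$ is determined by
$c=\theta\trace(4\pi\A(e_n))^{-1/2}$. Letting $r\to\infty$ in
$\trace W_r\nu(0)=c$ now gives $lc=c$. So $l=1$.
\end{proof}

\begin{thm}\label{thm:flat}
Let $\mu\in\MM$ have compact support, and suppose that $R_s\mu$ converges in
$\mu$-measure as $s\to\infty$. Then $\dist(\mu_{x,r},\FF)\to0$ in
$\mu$-measure as $r\to0$.
\end{thm}

\begin{proof}
Let $\PP_r$ be the image of $\mu$ under $x\mapsto\mu_{x,r}$. Let $\PP$ be a
weak limit of these measures on $\MM$ along a sequence $r\to0$. By compactness
it suffices to show that every such $\PP$ is concentrated on $\FF$.

\emph{Step 1: the Palm identity.} For Borel functions $f\geq0$ on
$\MM\times\R^n$ we have
\begin{equation}
\iint f(\nu,y)\dd\nu(y)\dd\PP(\nu)=\iint f(\nu_{y,1},-y)\dd\nu(y)\dd\PP(\nu).
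\label{eq:palm}
\end{equation}
Indeed, for $\PP_r$ the left-hand side equals
$r^{1-n}\iint f(\mu_{x,r},(\tilde x-x)/r)\dd\mu(\tilde x)\dd\mu(x)$, and the
identity follows by exchanging $x$ and $\tilde x$. It passes to the limit for
continuous $f$ with compact support. This suffices, since both sides define
Radon measures. Taking for $f$ the indicator function of
$\{0\notin\supp\nu\}$, we see that almost every non-zero $\nu$ has $0$ in its
support.

\emph{Step 2: almost every non-zero $\nu$ is balanced.} Being bounded,
$R_s\mu$ converges in $L_1(\mu)$, say to $\zeta$. Fix $s>0$ and
$0\leq\varphi\in C_c(\R^n)$. By \eqref{eq:scaling},
\begin{multline*}
\iint\varphi(y)\,|R_s\nu(y)-R_1\nu(0)|\dd\nu(y)\dd\PP_r(\nu)\\
=r^{1-n}\iint\varphi\Bigl(\frac{\tilde x-x}{r}\Bigr)
|R_{s/r}\mu(\tilde x)-R_{1/r}\mu(x)|\dd\mu(\tilde x)\dd\mu(x).
\end{multline*}
The kernel $r^{1-n}\varphi((\tilde x-x)/r)$ has uniformly bounded
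$\mu$-integrals in each variable. For every continuous $\psi$, the upper limit
as $r\to0$ is therefore at most $C|\zeta-\psi|_{L_1(\mu)}$. So the limit is
$0$. Using countably many $s$ and $\varphi$, and continuity, we obtain for
$\PP$-almost every $\nu$ that
\[
s\int_0^\infty e^{-s^2t}\,t^{-1/2}\,W_{\sqrt t}\,\nu(y)\dd t=R_s\nu(y)=R_1\nu(0)
\qquad(s>0,\ y\in\supp\nu).
\]
Uniqueness of the Laplace transform gives $W_r\nu=\pi^{-1/2}R_1\nu(0)$ on
$\supp\nu$ for all $r>0$.

\emph{Step 3: recurrence.} For balanced $\nu$, normalize the polynomial $P$ of
Lemma \ref{lem:balanced} by $\sum_{|\alpha|=\deg P}|\partial^\alpha P|^2=1$,
and write $Q_\nu$ for the resulting $Q$. By uniqueness,
$Q_{\nu_{y,1}}(0)=Q_\nu(y)$. Fix $L\in\mathbb{N}$. Let $\mathcal{E}$ be the set
of balanced $\nu$ with constant $c\geq1/L$, with $0\in\supp\nu$ and with
$Q_\nu(0)\leq L$. This is a Borel set, because the measures whose support is
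annihilated by some member of a given compact set of polynomials form a closed
set. For $\delta,R>0$ define
\[
m_R(\nu)\coloneqq\nu\{y\in B(0,R)\,|\,\nu_{y,1}\in\mathcal{E}\},\qquad
\mathcal{S}_R\coloneqq\{\nu\in\mathcal{E}\,|\,m_{2R}(\nu)\leq\delta R^{n-1}\}.
\]
For every $\nu\in\MM$ we have
\[
\nu\{y\in B(0,R)\,|\,\nu_{y,1}\in\mathcal{S}_R\}\leq\delta R^{n-1}.
\]
Indeed, if this set contains a point $y_0$, then it lies in $B(y_0,2R)$, and
its measure is at most $m_{2R}(\nu_{y_0,1})$. We apply \eqref{eq:palm} to the
indicator function of $\mathcal{S}_R\times B(0,R)$. With Lemma
\ref{lem:balanced}(a) this gives
\[
c_0L^{-n}\,\PP(\mathcal{S}_R)\leq\delta\,\PP(\MM).
\]
A measure $\nu\in\mathcal{E}$ with $m_R(\nu)=o(R^{n-1})$ lies in
$\mathcal{S}_R$ for all large $R$. By Fatou's lemma, and since $\delta$ is
arbitrary, these measures form a $\PP$-null set. All other $\nu\in\mathcal{E}$
satisfy \eqref{eq:recurrent} and are flat. By Steps 1 and 2, almost every
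non-zero $\nu$ belongs to $\mathcal{E}$ for some $L$.
\end{proof}

\section{Regular Boundary Control Systems\label{sec:regular}}

We now return to the system \eqref{eq:system}. Throughout this section
$(\Omega,N)$ satisfies (H), and $\Omega$ has finite perimeter and is an
\emph{extension domain}. By the latter we mean that there is a linear
extension operator $E$ from $\Omega$ to $\R^n$ which is bounded both in $L_2$
and in $H^1$. Thus $|E\phi|_{s,\R^n}\leq C|\phi|_s$ for all $s\geq1$.

The distribution $\varphi\mapsto\int_\Omega\dive(\varphi N)\dd x$ on $\R^n$ is
supported in $\partial\Omega$. It is non-negative, as one sees by evaluating
$q$ at $\sqrt{\varphi+\eps}\,e_1$. Hence it is a finite measure.

\begin{defn}
We call this measure $\mu$ the \emph{boundary measure} of $(\Omega,N)$.
\end{defn}

Testing with cut-off functions shows that $\mu\in\MM$ for some $\Lambda$. As
$C_c^\infty(\R^n)^n$ is dense in $H^1(\Omega)^n$, we have $U=L_2(\mu)^n$, and
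$j$ acts on $C^1$ fields by restriction.

By Federer's theorem \cite[Theorem 3.61]{AFP}, $\Hm$-almost every point lies
in the reduced boundary $\partial^*\Omega$ or is a point where $\Omega$ has
Lebesgue density $0$ or $1$. An extension domain satisfies
$|\Omega\cap B(x,r)|\geq cr^n$ for $x\in\overline\Omega$ and $r\leq1$
\cite{HKT}. So $\mu$ is concentrated on $\partial^*\Omega\cup\Gamma$, where
$\Gamma$ is the set of boundary points of density $1$. We denote the density
by $\kappa$, so that $\kappa=\frac12$ on $\partial^*\Omega$ and $\kappa=1$ on
$\Gamma$.

\begin{thm}\label{thm:compare}
For every $w\in U$ we have $Z(s)w-\kappa^{-1}(R_s\mu)\,w\to0$ in $U$ as
$s\to\infty$.
\end{thm}

\begin{proof}
The operators involved are uniformly bounded, so it suffices to treat a set of
$w$ with dense span. Let $v_s$ be given by \eqref{eq:vs}.

\emph{Case 1: $|w|\leq1$ and $w=0$ outside $\Gamma$.} Put
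$V_s\coloneqq R_s(w\mu)$ and $k\coloneqq|H|+|\nabla H|$. By \eqref{eq:tail},
\[
|W_r(w\mu)(y)|+r|\nabla W_r(w\mu)(y)|
\leq r^{1-n}\int_\Gamma k\Bigl(\frac{y-x}{r}\Bigr)\dd\mu(x)\leq C.
\]
With $r=\tau/s$ it follows for measurable $S\subseteq\R^n$ that
\[
|W_{\tau/s}(w\mu)|_{s,S}^2\leq C(\tau+\tau^{-1})
\int_\Gamma\int_{\R^n}k(y)\,\chi_S(x+\tau y/s)\dd y\dd\mu(x).
\]
The function $(\tau+\tau^{-1})^{1/2}e^{-\tau^2}$ is integrable. Taking
$S=\R^n$, we see that the integral defining $V_s$ converges in $H^1(\R^n)^n$
as well as uniformly. In particular, $jV_s$ is the restriction of $V_s$.
Taking $S=\R^n\setminus\Omega$, which has density $0$ on $\Gamma$, we obtain
$|V_s|_{s,\R^n\setminus\Omega}\to0$ by dominated convergence.

Since $(s+s^{-1}\A_0)V_s=w\mu$ on $\R^n$, we have
\[
a_s(v_s-V_s,\phi)=a_{s,\R^n\setminus\Omega}(V_s,E\phi)
\qquad(\phi\in H^1(\Omega)^n).
\]
By \eqref{eq:basic}, $|v_s-V_s|_s\to0$, and so $Z(s)w-R_s(w\mu)\to0$ in $U$.
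The operators $f\mapsto R_s(f\mu)-(R_s\mu)f$ are uniformly bounded on $U$ by
\eqref{eq:tail} and Schur's test. On Lipschitz functions $f$ they are
$O(s^{-1})$. Hence they tend to $0$ strongly, which settles this case.

\emph{Case 2: $w=0$ outside $\partial^*\Omega$.} By De Giorgi's theorem
\cite[Theorem 3.59]{AFP} and Egorov's theorem, $\partial^*\Omega$ is, up to a
null set, a countable union of compact sets $F$ of the following kind. In
suitable orthonormal coordinates, $F=\{(x',h(x'))\,|\,x'\in F'\}$ with
$h\in C^1(\R^{n-1})$ and $\nabla h$ bounded, and
\begin{equation}
r^{-n}\bigl|(\Omega\,\triangle\,\{x_n<h(x')\})\cap B(y,r)\bigr|\to0
\quad(r\to0),\text{ uniformly for }y\in F.\label{eq:half}
\end{equation}
We may assume that $w=0$ outside one such $F$. Put
$\eta\coloneqq(-\nabla h,1)$. On the graph of $h$ we have
$\mu=\theta\Hm=\theta|\eta|\dd x'$ with $\theta$ bounded.

We use the stretched variable $\tau=s(h(x')-x_n)$ and write
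$\tilde\phi(x',\tau)=\phi(x)$. Then
\[
\mathrm{d}x=s^{-1}\dd x'\dd\tau,\qquad
-s^{-1}\nabla\phi=\partial_\tau\tilde\phi\otimes\eta-s^{-1}\nabla'\tilde\phi,
\]
where $\nabla'=(\partial_1,\ldots,\partial_{n-1},0)$. So $|\phi|_{s,\R^n}$
controls the $L_2$-norms of $\tilde\phi$, $\partial_\tau\tilde\phi$ and
$s^{-1}\nabla'\tilde\phi$. Define
\[
\Psi(x',\tau)\coloneqq\exp\bigl(-|\tau|\A(\eta)^{-1/2}\bigr)\,
\A(\eta)^{-1/2}\,\theta|\eta|\,w.
\]
This function lies in $X\coloneqq L_2(\R^{n-1};H^1(\R))^n$ and vanishes for
$x'\notin F'$. Integration by parts in $\tau$ gives
\begin{equation}
\iint_{\tau>0}\Psi\cdot\tilde\phi
+\A(\eta)\partial_\tau\Psi\cdot\partial_\tau\tilde\phi\dd x'\dd\tau
=\langle w|j\phi\rangle_U\qquad(\phi\in C_c^\infty(\R^n)^n).\label{eq:profile}
\end{equation}

Given $\eps>0$, choose $\Phi\in C_c^\infty(\R^n)^n$ with
$|\Phi-\Psi|_X\leq\eps$, and put $V_s(x)\coloneqq\Phi(x',s(h(x')-x_n))$. Let
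$\phi_s\in C_c^\infty(\R^n)^n$ be any family with $|\phi_s|_{s,\R^n}\leq1$.
Writing $\chi_s$ for the indicator function of $\Omega$ in the new variables,
we have
\[
a_s(V_s,\phi_s)=\iint\chi_s\Bigl(\Phi\cdot\tilde\phi_s
+M\bigl(\partial_\tau\Phi\otimes\eta-s^{-1}\nabla'\Phi\bigr):
\bigl(\partial_\tau\tilde\phi_s\otimes\eta-s^{-1}\nabla'\tilde\phi_s\bigr)\Bigr)
\dd x'\dd\tau.
\]
We modify this integral in four steps.
\begin{itemize}
\item Dropping $s^{-1}\nabla'\Phi$ costs $o(1)$.
\item Replacing $\Phi$ by $\Psi$ costs at most $C\eps$.
\item Replacing $\chi_s$ by $\chi_{\{\tau>0\}}$ costs $o(1)$. Indeed, for
fixed $L$ the set $\{x'\in F',\ |\tau|<L\}$ is covered by $O(s^{n-1})$ balls
of radius $O(s^{-1})$ centred in $F$. So \eqref{eq:half} shows that
$\chi_s\to\chi_{\{\tau>0\}}$ in measure on $F'\times(-L,L)$.
\item Dropping $s^{-1}\nabla'\tilde\phi_s$ now costs $o(1)$. This term is
bounded in $L_2$ and tends to $0$ as a distribution, hence weakly, and it is
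paired with a fixed function.
\end{itemize}
What remains is the left-hand side of \eqref{eq:profile}. Thus
$\limsup|a_s(V_s-v_s,\phi_s)|\leq C\eps$. By density, the extension property
and \eqref{eq:basic}, we get $\limsup|Z(s)w-jV_s|_U\leq C\eps$.

The functions $V_s$ converge boundedly to $\Phi(x',0)$ on the graph of $h$ and
to $0$ elsewhere. Letting $\eps\to0$, we conclude that
\[
Z(s)w\to\Psi(\cdot,0)=\theta\,\A(\eta/|\eta|)^{-1/2}w\quad\text{in }U.
\]
By (T), \eqref{eq:scaling} and \eqref{eq:flat}, this is also the limit of
$2(R_s\mu)w$.
\end{proof}

\begin{thm}\label{thm:criterion}
Let $(\Omega,N)$ satisfy \emph{(H)}, let $\Omega$ be an extension domain of
finite perimeter, and let $\mu$ be the boundary measure. The following are
equivalent.
\begin{enumerate}[(i)]
\item The system \eqref{eq:system} is regular.
\item $R_s\mu$ converges in $\mu$-measure as $s\to\infty$.
\item There are measurable maps $x\mapsto\sigma_{x,r}\in\FF$ such that, in
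$\mu$-measure as $r\to0$, $d(\mu_{x,r},\sigma_{x,r})$ tends to $0$ and
$z(\sigma_{x,r})$ converges.
\end{enumerate}
The limits in \emph{(ii)} and \emph{(iii)} are then the same matrix function
$\zeta$, and the feedthrough operator is multiplication by
\[
D=(\kappa-\zeta)(\kappa+\zeta)^{-1}.
\]
These conditions hold if $\mu$ has tangent planes in measure. If $M$ is
isotropic, they hold only in this case.
\end{thm}

\begin{proof}
By Lemma \ref{lem:transfer} and Theorem \ref{thm:compare}, (i) means that the
operators of multiplication by the uniformly bounded functions $R_s\mu$
converge strongly. This is (ii), and the formula for $D$ follows.

The map $\nu\mapsto R_1\nu(0)$ is uniformly continuous on $\MM$. So if
$d(\mu_{x,r},\sigma_{x,r})\to0$ in measure, then \eqref{eq:scaling} and
\eqref{eq:flat} give
\[
R_{1/r}\mu(x)-z(\sigma_{x,r})\to0\quad\text{in measure}.
\]
Hence (iii) implies (ii). Conversely, assume (ii). Let $\sigma_{x,r}$ be the
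first member of a fixed dense sequence in $\FF$ whose distance to $\mu_{x,r}$
is less than $\dist(\mu_{x,r},\FF)+r$. Then (iii) follows from Theorem
\ref{thm:flat}.

Tangent planes in measure give (iii) with $\sigma_{x,r}=\sigma_x$. If $M$ is
isotropic, then by \eqref{eq:iso} the eigenvalues of $z(\theta\Hm|_{e^\perp})$
determine $\theta$. For $\theta>0$ the eigenspace of the smaller eigenvalue is
$\R e$. Thus $z$ is a continuous injection on the compact set $\FF$, and
convergence in measure of $z(\sigma_{x,r})$ implies that of $\sigma_{x,r}$.
\end{proof}

\begin{example}\label{ex:lip}
If $\mu$ is carried by countably many $C^1$ hypersurfaces, the system is
regular by (T). In particular, let $\Omega$ be a Lipschitz domain with outer
normal $\nn$, and let $N$ be smooth with $\theta\coloneqq N\cdot\nn>0$ almost
everywhere. Then (H) holds, $\mu=\theta\Hm|_{\partial\Omega}$, and
\[
D=\bigl(1-\theta\A(\nn)^{-1/2}\bigr)\bigl(1+\theta\A(\nn)^{-1/2}\bigr)^{-1}.
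\]
\end{example}

\section{Non-regular Control Problems in Visco-elasticity\label{sec:examples}}

In this section we construct the examples. We begin with boundaries of finite
area. A compact set $K$ is \emph{Ahlfors regular} if $\Hm(K\cap B(x,r))$ is
comparable to $r^{n-1}$ for $x\in K$ and $r\leq1$. It is \emph{purely
unrectifiable} if it meets every $C^1$ hypersurface in an $\Hm$-null set.

Our sets are of the classical Venetian blind type. The second part of the next
theorem rests on the gap between differentiability in measure and approximate
differentiability, which was pointed out by Ambrosio and Mal\'y \cite{AM}.

\begin{thm}\label{thm:cantor}
Let $n\geq2$. There are two pairs $(\Omega,N)$ satisfying \emph{(H)} with the
following properties. In each, $\Omega=B\setminus K$ is an extension domain,
where $B$ is a ball and $K\subseteq B$ is compact, Ahlfors regular and purely
unrectifiable, and the boundary measure is $\Hm|_{\partial\Omega}$. For all
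$M$ and $g$ as in Section \ref{sec:prelim},
\begin{enumerate}[(a)]
\item the first system is not weakly regular, and $\G(s)$ has uncountably many
strong accumulation points as $s\to+\infty$,
\item the second system is regular.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p_0=0$, and let $p_k\in[0,1]$ be such that the differences
$b_k\coloneqq p_k-p_{k-1}$ satisfy $\sum|b_k|=\infty$. Put
$\ell_k\coloneqq2^{-k^2}$ and
\[
f(t)\coloneqq\sum_{k\geq1}b_k\ell_k\{t/\ell_k\},
\]
where $\{\cdot\}$ is the fractional part. The $k$-th partial sum $f_k$ has
slope $p_k$ on each interval $[i\ell_k,(i+1)\ell_k)$, and
\begin{equation}
|f-f_k|\leq2\ell_{k+1}\sup_{i>k}|b_i|.\label{eq:ftail}
\end{equation}
Let $\lambda$ be the image of Lebesgue measure on $[0,1)^{n-1}$ under
$x'\mapsto(x',f(x_1))$, and let $K\coloneqq\supp\lambda$. For $x=(x',f(x_1))$
with $x'\in(0,1)^{n-1}$, for $\varphi\in C_c(\R^n)$ and for small $r$, we have
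\begin{equation}
\int\varphi\dd\lambda_{x,r}
=\int_{\R^{n-1}}\varphi\Bigl(y',\frac{f(x_1+ry_1)-f(x_1)}{r}\Bigr)\dd y'.
\label{eq:blowup}
\end{equation}

\emph{Step 1: $K$ is Ahlfors regular.} Clearly $\lambda(B(x,r))\leq Cr^{n-1}$.
Let $\ell_{k+1}<r\leq\ell_k$. If $t,t'$ lie in the same interval
$[i\ell_k,(i+1)\ell_k)$ and $|t-t'|\leq r$, then $|f(t)-f(t')|\leq5r$. This
gives the matching lower bound. Hence $\Hm|_K$ is comparable to $\lambda$. The
parts of the graph over the lattice cubes of side $\ell_k$ are translates of
each other, for every $k$. Therefore $\Hm|_K=c_K\lambda$ with a constant
$c_K>0$.

\emph{Step 2: $K$ is purely unrectifiable.} Write $t\in[0,1)$ as
$\sum_{k\geq1}d_k\ell_k$ with integers $0\leq d_k<\ell_{k-1}/\ell_k$. These
digits are independent and uniformly distributed. By the Borel--Cantelli
lemmas, for almost every $t$ there are infinitely many $k$ with
\[
d_k\neq0,\qquad|b_k|\geq k^{-2},\qquad d_{k+1}\ell_{k+1}\leq|b_k|\ell_k.
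\]
For such $k$ put $r\coloneqq|b_k|\ell_k$ and $t_k\coloneqq\sum_{i\leq k}d_i\ell_i$.
Then $\ell_{k+1}=o(r)$ and, for large $k$, $0\leq t-t_k\leq2r$. On
$(t_k-r,t_k+r)$ the function $f_k$ has slope $p_k$ and a single jump, of size
$r$, at $t_k$. By \eqref{eq:ftail} and \eqref{eq:blowup}, for $x_1=t$ some
limit of the measures $\lambda_{x,r}$ charges two distinct parallel
hyperplanes. In view of (T), every $C^1$ hypersurface is $\lambda$-null.

\emph{Step 3: Korn's inequality.} Let $B=B(0,R)\supseteq K$ and
$\Omega\coloneqq B\setminus K$. By the Besicovitch--Federer theorem
\cite[Theorem 18.1]{Mattila}, the projection of $K$ onto $e^\perp$ is a null
set for almost every unit vector $e$. Fix such an $e$ and let $v\in D(\Grad)$.
We have $\partial_e(e\cdot v)=e\cdot(\Grad v)e$ in $\Omega$. Multiply a test
function on $B$ by cut-off functions which are constant in the direction $e$,
vanish near $K$, and tend to $1$ boundedly almost everywhere. This shows that
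the identity holds in $B$.

Thus the symmetric gradient of $v$ in $B$ is square integrable, and Korn's
inequality on $B$ gives $D(\Grad)=H^1(B)^n=H^1(\Omega)^n$. In particular,
$\Omega$ is connected, it is an extension domain, and $\Grad$ has closed range.
Since $|K|=0$, the perimeter of $\Omega$ is finite and $\kappa=1$ on $K$.

\emph{Step 4: the field $N$.} Every measure in $\MM$ is the divergence of a
bounded vector field on $\R^n$ \cite{PT}. Choose a bounded $Y$ with
$\dive Y=\Hm|_K$, and $\psi\in C_c^\infty(B)$ with $\psi=1$ near $K$. Put
$N\coloneqq x/R-\psi Y$. In $\Omega$ the divergence
$\dive N=n/R-\nabla\psi\cdot Y$ is bounded, and for smooth $\varphi$
\[
\int_\Omega\dive(\varphi N)\dd x
=\int_{\partial B}\varphi\dd\Hm-\int Y\cdot\nabla(\psi\varphi)\dd x
=\int_{\partial\Omega}\varphi\dd\Hm.
\]
So $q\geq0$ and $\mu=\Hm|_{\partial\Omega}$.

Suppose $q(v,v)=0$. Then $v\in H_0^1(B)^n$. For $x\in K$ and small $r$, let
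$v_0$ be the mean of $v$ over $B(x,2r)$. Apply the first inequality in
\eqref{eq:basic}, with $s=1/r$, to $v-v_0$ times a cut-off function for this
ball. Together with Ahlfors regularity and Poincar\'e's inequality, this gives
$r^{n-1}|v_0|^2\leq Cr\int_{B(x,2r)}|\nabla v|^2$. Hence
$\int_{B(x,2r)}|v|^2\leq Cr^2\int_{B(x,2r)}|\nabla v|^2$. Summing over a
maximal $r$-separated subset of $K$, we obtain
\[
r^{-2}\int_{\dist(\cdot,K)<r}|v|^2\dd x
\leq C\int_{\dist(\cdot,K)<2r}|\nabla v|^2\dd x\to0.
\]
Cutting $v$ off near $K$ now shows that $v\in H_0^1(\Omega)^n$. So (H) holds.

\emph{Step 5: proof of (a).} Let $(p_k)$ be dense in $[0,1]$ and put
$r_k\coloneqq\sqrt{\ell_k\ell_{k+1}}$. Fix $p\in[0,1]$ and a subsequence along
which $p_k\to p$. Since $\ell_{k+1}=o(r_k)$ and $r_k=o(\ell_k)$, the quotient
in \eqref{eq:blowup} with $r=r_k$ tends to $py_1$ in measure with respect to
$x_1$, for each $y_1$. So, in measure on $K$, the blow-ups $\mu_{x,r_k}$ tend
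to the image of $c_K\dd y'$ under $y'\mapsto(y',py_1)$. By \eqref{eq:flat},
\[
R_{1/r_k}\mu\to\zeta_p\coloneqq\tfrac{c_K}{2}\,\A(e_n-pe_1)^{-1/2}
\quad\text{in measure on }K.
\]
On $\partial B$ the potentials converge pointwise. By Theorem
\ref{thm:compare} and Lemma \ref{lem:transfer}, $\G(1/r_k)$ converges strongly
along the subsequence, and the limit acts on $K$ as
$(1-\zeta_p)(1+\zeta_p)^{-1}$. The map $p\mapsto\A(e_n-pe_1)$ is quadratic with
leading coefficient $\A(e_1)\neq0$, so it takes each value at most twice. This
proves (a).

\emph{Step 6: proof of (b).} Let $p_k=1/k$ for even $k\geq2$ and $p_k=0$
otherwise. Then $\sum|b_k|=\infty$. For $\ell_{k+1}<|h|\leq\ell_k$ we split
$f$ into $f_{k-1}$, the $k$-th term and $f-f_k$, and consider difference
quotients with step $h$ on $[0,1]$. The first equals $p_{k-1}$ outside a set
of measure $O(\ell_k/\ell_{k-1})$. The second has $L_1$-norm at most $2|b_k|$.
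The third is bounded by $4\sup_{i>k}|b_i|$. Hence $(f(\cdot+h)-f)/h\to0$ in
measure as $h\to0$. By \eqref{eq:blowup}, $\mu$ has tangent planes in measure,
and Theorem \ref{thm:criterion} applies.
\end{proof}

Finally, we show that the Lipschitz condition in Example \ref{ex:lip} cannot
be replaced by any weaker modulus of continuity. Fix a smooth odd function
$\beta$ with $\beta=0$ on $[0,\frac12]$ and $\beta=1$ on $[1,\infty)$, and let
\[
N(x)\coloneqq(\beta(x_1),\ldots,\beta(x_n)).
\]

\begin{thm}\label{thm:graph}
Let $n\geq2$ and $M$ be given. Let $\omega\colon\R_{>0}\to\R_{>0}$ be
non-decreasing with $\omega(t)/t\to\infty$ as $t\to0$. Then there is a
continuous $f\colon[-1,1]\to[1,\infty)$ with $|f(t)-f(t')|\leq\omega(|t-t'|)$
for $t\neq t'$ such that, for
\[
\Omega\coloneqq\{x\in\R^n\,|\,x'\in(-1,1)^{n-1},\ -1<x_n<f(x_1)\},
\]
the pair $(\Omega,N)$ satisfies \emph{(H)} and the system \eqref{eq:system} is
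not weakly regular, whatever the kernel $g$.
\end{thm}

\begin{proof}
Put
\[
D(p)\coloneqq\bigl(1-\A(e_n-pe_1)^{-1/2}\bigr)\bigl(1+\A(e_n-pe_1)^{-1/2}\bigr)^{-1}.
\]
Since $D(0)<1$ and $D(p)\to1$ as $|p|\to\infty$, we can fix $p\geq1$ with
\[
\delta\coloneqq e_1\cdot\bigl(\tfrac12D(p)+\tfrac12D(-p)-D(0)\bigr)e_1>0.
\]

\emph{Step 1: the construction.} We define continuous piecewise affine
functions $1=f_0\leq f_1\leq\ldots$, and call certain segments of their graphs
\emph{active}. They are horizontal for even $k$ and have slope $\pm p$ for odd
$k$. The only active segment of $f_0$ is $[-\frac12,\frac12]\times\{1\}$. To
obtain $f_{k+1}$, divide each active segment of $f_k$ into $m_k$ equal pieces,
and erect above each piece a triangle having that piece as its base.
\begin{itemize}
\item For even $k$ the two new sides have slopes $p$ and $-p$. Both are active.
\item For odd $k$ one new side is horizontal and starts at the upper end of
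the piece. It is active. The other starts at the lower end and has $2^k$ times
the slope of the piece. We call it \emph{frozen}; it is never changed again.
\end{itemize}
The angles of all these triangles are bounded below in terms of $p$. The total
length of the projections of the active segments onto the first axis is always
at least $\ell\coloneqq\prod_{k\text{ odd}}(1-2^{-k})>0$.

The function $f_{k+1}-f_k$ has Lipschitz constant at most $2^kp$ and is
bounded by $p/m_k$. We require $m_k$ to be so large that its modulus of
continuity is at most $2^{-k-1}\omega$, and that each new triangle has at most
half the diameter of its \emph{parent}. By this we mean the triangle, or the
square $(-1,1)^2$, on whose side it stands. Then $f\coloneqq\lim f_k$ is
continuous with modulus $\omega$. The domain $\Omega$ is the increasing union
of the Lipschitz domains $\Omega_k$ defined by the $f_k$. On the upper
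boundary of $\Omega_k$ we have $N\cdot\nn\dd\Hm=\mathrm{d}x'$, and on the rest
of the boundary $N\cdot\nn=1$.

\emph{Step 2: Korn's inequality.} First let $n=2$. A triangle $\Delta$
contains a ball of radius $c\diam\Delta$ about its centroid. The closed union
of $\Delta$ and its parent contains such a ball about the midpoint of the base
of $\Delta$. Here $c>0$ depends only on $p$. Join a point of $\Delta$ by
straight segments to the centroid of $\Delta$, then to the midpoint of its
base, then to the centroid of the parent, and so on until the origin is
reached. By convexity and the geometric growth of the diameters, the distance
to $\partial\Omega$ along this path is at least a fixed multiple of the length
travelled.

So $\Omega$ is a John domain, with constants independent of $(m_k)$. The same
is true of its product with a cube, which covers $n\geq3$. On bounded John
domains the inequalities of Korn and Poincar\'e hold, with constants
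controlled by the John constant and the diameter \cite{ADM,DRS}. This gives
part (a) of (H), with a Korn constant independent of $(m_k)$.

\emph{Step 3: positivity.} For $v\in H^1(\Omega)^n$ we have
\[
q(v,v)=\lim_{k\to\infty}\int_{\partial\Omega_k}|v|^2\,N\cdot\nn\dd\Hm\geq0.
\]
Suppose $q(v,v)=0$. Each frozen face belongs to $\partial\Omega_k$ for all
large $k$, so the trace of $v$ vanishes on it. The rest of $\partial\Omega_k$
has bounded area, and there $N\cdot\nn\geq(1+p^2)^{-1/2}$. Hence
$\int_{\partial\Omega_k}|v|\dd\Hm\to0$. Integrating by parts on $\Omega_k$, we
see that the extension of $v$ by zero lies in $H^1(\R^n)^n$. As $\Omega$ has
the segment property, this implies $v\in H_0^1(\Omega)^n$
\cite[Theorem 5.29]{AF}. So (H) holds.

\emph{Step 4: stability for fixed $s$.} Put
$\gamma(s)\coloneqq\langle je_1|\G(s)je_1\rangle_U$, and define $\gamma_k(s)$
in the same way for $\Omega_k$. By Lemma \ref{lem:transfer},
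$\gamma(s)=q(e_1,e_1)-2q(e_1,v)$, where $v$ solves
\[
a_s(v,\phi)+q(v,\phi)=q(e_1,\phi)\qquad(\phi\in H^1(\Omega)^n).
\]
Let $v^k\in H^1(\R^n)^n$ be an extension of the corresponding solution on
$\Omega_k$. The forms on $\Omega$ and $\Omega_k$ are integrals of the same
expressions. Therefore $v^k$ satisfies the equation on $\Omega$ up to an error
of at most
\[
C_s\bigl(|v^k|_{H^1(\Omega\setminus\Omega_k)}+|\Omega\setminus\Omega_k|^{1/2}\bigr)
|\phi|_{H^1(\Omega)}.
\]
By Steps 2 and 3, the form $a_s+q$ is coercive uniformly in the choice of the
$m_i$. So for fixed $\Omega_k$ and $s$, the difference $\gamma(s)-\gamma_k(s)$
is as small as we please once $|\Omega\setminus\Omega_k|$ is small enough.

\emph{Step 5: the choice of $(m_k)$.} By Example \ref{ex:lip}, the limits
$\gamma_k(\infty)\coloneqq\lim_{s\to\infty}\gamma_k(s)$ exist, and the
feedthrough on an upper face of slope $p'$ is $D(p')$. For even $k$, the
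passage to $f_{k+1}$ replaces the slope $0$ on the active set by the slopes
$p$ and $-p$ in equal proportions. The area of the lateral faces changes by
$o(1)$. Hence
\begin{equation}
\gamma_{k+1}(\infty)-\gamma_k(\infty)\geq\ell\delta-o(1)\qquad(k\text{ even}).
\label{eq:gap}
\end{equation}
We now proceed inductively. Given $\Omega_k$, choose $s_k\geq k+1$ with
$|\gamma_k(s_k)-\gamma_k(\infty)|\leq2^{-k}$. By Step 4 there is $\eps_k>0$
such that $|\Omega\setminus\Omega_k|\leq\eps_k$ implies
$|\gamma(s_k)-\gamma_k(s_k)|\leq2^{-k}$. Then choose $m_k$ as in Step 1 and so
large that
\[
|\Omega_{k+1}\setminus\Omega_k|\leq2^{-k-1}\min_{i\leq k}\eps_i.
\]
This ensures $|\Omega\setminus\Omega_k|\leq\eps_k$ for all $k$. So
$\gamma(s_k)-\gamma_k(\infty)\to0$, and by \eqref{eq:gap} the sequence
$\gamma(s_k)$ does not converge.
\end{proof}

\end{document}
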